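# Limits of Distributionally Robust Regularization in Multiclass Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In binary logistic regression, every norm-regularized objective is a worst-case expected loss over an ambiguity set. Chen, Hao and Paschalidis carried this link to *Multiclass Logistic Regression (MLR)* using Wasserstein balls. We determine how far their approach can be improved by any choice of ambiguity set that yields a norm penalty. We first characterize, within a factor of two, the penalties that arise in this way. We then prove that with $K$ classes and $N\ge K$ samples, each of them can incur excess log-loss of order $(K/N)^{2/3}$. This holds however the radius is tuned, and for a true coefficient matrix with one nonzero column. The bound is sharp: up to logarithms, the best rate of a robust penalty is $(K/N)^{2/3}+N^{-1/2}$, and a semidefinite-representable penalty attains it. In the same model, the best Wasserstein penalty has rate $(K/N)^{1/2}$, while the Frobenius penalty has rate $N^{-1/2}$.

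## 1. Introduction

*Distributionally Robust Optimization (DRO)* minimizes the largest expected loss over an ambiguity set of distributions. For scalar outputs, this worst-case loss often equals the empirical loss plus a penalty, and every norm can be obtained as the penalty [2, 3, 4, 5]. Requiring a norm regularizer to be distributionally robust then costs nothing.

Chen, Hao and Paschalidis [1] study MLR over an order-1 Wasserstein ball. They bound the worst-case loss using an induced matrix norm, call the resulting problem DRO-MLR, and state a generalization bound of order $\sqrt{K/N}$ in the Euclidean case. We ask whether another ambiguity set could make their regularizer exact, and whether one could remove the dependence on $K$. Both answers are negative, although the dependence on $K$ can be weakened.

Several earlier works examine the limits of the link between robustness and regularization. Bertsimas and Copenhaver [6] show that it can fail for deterministic perturbations in linear and matrix regression. Wu, Li and Mao [7] characterize losses for which it holds over Wasserstein balls. Ibrahim, Rozas and Gebraeel [8] give an exact Wasserstein reformulation of the multiclass support vector machine, and Nietert and Kuhn [9] bound from below the regret of Wasserstein DRO in linear regression. Outside DRO, Frobenius-norm constraints are known to give multiclass bounds that are logarithmic in $K$ [10].

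Our results differ from these in three ways: (i) the ambiguity set is arbitrary, and need not be a ball in any metric; (ii) we prove a statistical lower bound, polynomial in $K$, for all the resulting penalties at once, in the spirit of Ng's bound for rotation-invariant learners [11]; and (iii) we match it with a robust penalty that improves on the rate of every Wasserstein penalty by a factor of up to $\sqrt K$. We know of no earlier lower bound of this kind.

Section 2 defines and characterizes robust penalties. Section 3 gives the lower and upper bounds, Section 4 applies them to DRO-MLR, and Section 5 concludes. All proofs are in the Supplementary Material.

**Notational convention.** We write $[K]=\{1,\dots,K\}$. A prime denotes transposition, $e_k$ is a coordinate vector, $\mathbf 1$ is the all-ones vector, and $\operatorname{osc}(z)=\max_kz_k-\min_kz_k$. For matrices, $\|\cdot\|_s$ is the induced $\ell_s$ norm, $\|\cdot\|_F$ the Frobenius norm, and $\langle\cdot,\cdot\rangle$ the trace inner product. The letters $c,C,N_0$ denote positive absolute constants, and $C$ may change from line to line.

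## 2. Problem Formulation

Let $K\ge2$, $x\in\mathbb R^p$, $y\in[K]$ and $B=[w_1\cdots w_K]\in\mathbb R^{p\times K}$. The log-loss and its empirical mean are
$$h_B(x,y)=\log\sum_ke^{w_k'x}-w_y'x,\qquad \hat L(B)=\frac1N\sum_{i=1}^Nh_B(x_i,y_i).$$
The loss is unchanged by the shifts $B\mapsto B+u\mathbf 1'$. A *penalty* is a seminorm $\rho$ with the same invariance. We study the solutions of
$$\min_B\ \hat L(B)+\epsilon\rho(B).\tag{1}$$
Any matrix norm becomes a penalty when minimized over shifts, and this does not change the fitted classifiers. Two examples are
$$\rho_F(B)=\min_u\|B-u\mathbf 1'\|_F,\qquad \rho_{\rm op}(B)=\min_u\|B-u\mathbf 1'\|_2 .$$

**Definition.** A penalty is *robust* if, for every data set and every $\epsilon>0$, some set $\Omega$ of distributions on $\mathbb R^p\times[K]$ satisfies
$$\sup_{\mathbb Q\in\Omega}\mathbb E^{\mathbb Q}[h_B]=\hat L(B)+\epsilon\rho(B)\quad\text{for all }B.\tag{2}$$
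The *distortion* $D(\rho)$ is the infimum of those $D\ge1$ for which $\tilde\rho\le\rho\le D\tilde\rho$ for some robust $\tilde\rho$.

The basic example is the order-1 Wasserstein ball of [1], in the limit of infinite label cost. If $\nu$ is the dual of the feature norm, its exact penalty is
$$\rho_\nu(B)=\max_{j,k}\nu(w_j-w_k).$$
For $\ell_s$ norms, this is the quantity reached in the proof of [1, Theorem 2.1] before it is bounded by a matrix norm. We call $\rho_\nu$ a *Wasserstein penalty*, and write $\rho_2$ when $\nu$ is Euclidean.

Robustness is governed by how a penalty responds to duplicated columns. For any map $\pi:[K]\to[K]$, put $B_\pi=[w_{\pi(1)}\cdots w_{\pi(K)}]$. Let $\kappa(\rho)$ be the least constant, possibly infinite, such that $\rho(B_\pi)\le\kappa(\rho)\rho(B)$ for all $B$ and $\pi$.

**Theorem 2.1.** *Let $\rho$ be a nonzero penalty. If $\rho$ is robust, then $\kappa(\rho)\le2$. If $\kappa(\rho)=1$, then $\rho$ is robust, with an ambiguity set that perturbs only features. In general,*
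$$\kappa(\rho)/2\le D(\rho)\le\kappa(\rho).$$

For $K=2$, every nonzero penalty has $\kappa=1$, which recovers the binary equivalence.

**Remark: a semidefinite penalty.** Define
$$\Psi(B)=\min\Big\{\sqrt{\operatorname{tr}S}\ :\ (w_j-w_k)(w_j-w_k)'\preceq S\ \text{ for all }j,k\Big\}.$$
This is the classical 2-summing norm [12] of $B'$, with $\operatorname{osc}$ as the seminorm on its target. By Schur complements, the constraints are linear matrix inequalities in $(B,S)$. Thus $\{\Psi\le1\}$ is convex, and $\Psi$ is a penalty by homogeneity. Duplicating columns creates no new constraint, so $\kappa(\Psi)=1$ and $\Psi$ is robust. Taking traces for the first inequality and $S=2BB'$ for the second gives
$$\rho_2\le\Psi\le\sqrt2\,\rho_F.\tag{3}$$

## 3. Out-of-Sample Performance

The samples are drawn independently from a distribution $\mathbb P^*$ with the following properties.

**Assumption A.** $\|x\|_2\le1$ almost surely.

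**Assumption B.** Given $x$, the label follows the MLR model with a matrix $B_*$ such that $\|B_*\|_F\le\Lambda$.

The excess loss is $\mathcal E(B)=\mathbb E^{\mathbb P^*}[h_B-h_{B_*}]$. We say that a penalty *fails at level $\delta$* if there is a $\mathbb P^*$ such that:

- Assumptions A and B hold with $\Lambda=4\log N$, and $B_*$ has one nonzero column;
- with probability at least $1/2$, simultaneously for all $\epsilon\ge0$, every solution $\hat B$ of (1) has $\mathcal E(\hat B)\ge\delta$.

No rule for choosing $\epsilon$ avoids such a failure, even one that knows $\mathbb P^*$. The penalty may depend on $K$, $p$ and $N$.

**Theorem 3.1.** *Let $N\ge\max\{K,N_0\}$ and $p>\sqrt N$.*

*(a) Every robust penalty fails at level $c(K/N)^{2/3}$. More generally, if $\tilde\rho\le\rho\le D\tilde\rho$ with $\tilde\rho$ robust, $D\ge1$ and $N\ge D^2\max\{K,N_0\}$, then $\rho$ fails at level $c\,(K/(DN))^{2/3}$.*

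*(b) For every norm $\nu$, the Wasserstein penalty $\rho_\nu$ fails at level $c\sqrt{K/N}$.*

*(c) For every estimator $\hat B$, some $\mathbb P^*$ satisfying Assumptions A and B with $\Lambda=4\log N$ gives $\mathcal E(\hat B)\ge c/\sqrt N$ with probability at least $1/2$.*

The hard distribution in (a) and (b) has one input with an almost deterministic label and $d$ inputs with uniformly random labels. Fitting the noise costs about $\theta=Kd/N$. With a suitably normalized robust penalty, preventing this requires $\epsilon\gtrsim\sqrt\theta/d$, whereas fitting the deterministic input to accuracy $\theta$ requires $\epsilon\lesssim\theta$. These requirements conflict for $d$ up to about $(N/K)^{1/3}$. Part (c) is a standard minimax bound, included to complete the comparison.

All three bounds are attained up to logarithms, in every dimension.

**Theorem 3.2.** *Let $N\ge K$, $\Lambda\ge1$ and $0<\alpha<1$, and suppose Assumptions A and B hold. Put*
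$$R_N=\begin{cases}(K/N)^{2/3}+N^{-1/2},&\rho=\Psi,\\ (K/N)^{1/2},&\rho=\rho_2\text{ or }\rho_{\rm op},\\ N^{-1/2},&\rho=\rho_F,\end{cases}$$
*and $\epsilon=C\big(R_N\log^{3/2}N+\log(1/\alpha)/N\big)$. With probability at least $1-\alpha$, every solution of (1) satisfies $\mathcal E(\hat B)\le5\Lambda\epsilon$.*

| Penalty | Distortion | Worst-case excess loss |
|---|---|---|
| Wasserstein, best feature norm | $1$ | $(K/N)^{1/2}$ |
| Best robust penalty, attained by $\Psi$ | $1$ | $(K/N)^{2/3}+N^{-1/2}$ |
| Frobenius, which is minimax | $\asymp\sqrt K$ | $N^{-1/2}$ |

*Table 1. Rates up to powers of $\log N$, for $N\ge K$, $p>\sqrt N$ and $\Lambda=4\log N$. The last distortion is computed in Section 6.5.*

At $N=K$, every robust penalty can have constant excess loss, while that of the Frobenius penalty tends to zero as $K$ grows. Approximate robustness also has a cost. At $N\asymp KD^2$, the bound in Theorem 3.1(a) exceeds $N^{-1/2}$ by a factor of order $\sqrt K/D$.

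## 4. Consequences for DRO-MLR

Let $1/r+1/s=1$ and fix a positive definite weight matrix $W$. Up to a scalar, the DRO-MLR penalty of [1] is
$$\rho_{s,W}(B)=\min_u\|W^{-1/2}(B-u\mathbf 1')\|_s.$$

**Theorem 4.1.** *(a) We have $\frac14(K-1)^{1/r}\le D(\rho_{s,W})\le K^{1/r}$.*

*(b) If $N<p$ and $(K-1)^{1/r}>4$, then (2) fails for $\rho_{s,W}$ on every data set of size $N$, for every $\epsilon>0$ and every $\Omega$.*

*(c) If $N\ge\max\{4K^3\log^2K,N_0\}$ and $p>\sqrt N$, then $\rho_{2,W}$ fails at level $c\sqrt{K/N}$.*

Thus, for large $K$ and $r<\infty$, no ambiguity set makes the relaxation in [1] exact. In the Euclidean case used in its experiments, and for large $N$, the order $\sqrt{K/N}$ is also the true order of the estimator's worst-case excess loss. No fixed weight matrix improves it, whereas $\Psi$ improves it by a factor $\sqrt K$, up to logarithms, once $N\ge K^4$.

## 5. Conclusion

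Requiring a norm penalty to be distributionally robust is free for two classes and has a polynomial statistical cost for many. Changing the ambiguity set improves the Wasserstein rate $(K/N)^{1/2}$ to $(K/N)^{2/3}+N^{-1/2}$, and no further, apart from logarithms.

The lower bound concerns the identity (2), with the penalty fixed before sampling. It does not cover a weight matrix learned separately from the same sample. Nor does it cover ambiguity sets whose worst-case loss has another form. These include higher-order Wasserstein balls, and the moment sets of Farnia and Tse [13], which recover a regularized optimum by duality without satisfying (2) in general.

## 6. Supplementary Material

Put $g_B(x,y)=\max_kw_k'x-w_y'x\ge0$. We will use the elementary relations
$$g_B\le h_B\le g_B+\log K,\qquad g_B+g_{-B}=\operatorname{osc}(B'x),\qquad |h_B-h_A|\le\operatorname{osc}((B-A)'x).\tag{4}$$
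We write $P$ and $P_N$ for the true and empirical expectations.

### 6.1 Omitted Lemmas

We first define the hard distribution. Take orthonormal vectors $u_0,\dots,u_d$. Let $x=u_0$ with probability $1/2$, and $x=u_j$ with probability $1/(2d)$ for each $j\in[d]$. Let $B_*=4(\log N)\,u_0e_1'$. At $u_1,\dots,u_d$, the labels then have the uniform law $U$.

Let $n_{jk}$ count the samples equal to $(u_j,k)$, and put $n_j=\sum_kn_{jk}$. Let $z_j\in\{0,1\}^K$ be the indicator of $\{k:n_{jk}>n_j/K\}$, and set
$$\Delta=\sum_{j=1}^du_jz_j',\qquad\theta=Kd/N.$$

**Lemma 6.1.** *There are absolute constants $c,m_0>0$ such that, if $m_0\le Kd\le N$, the following holds with probability at least $2/3$. For every penalty satisfying*
$$\rho(B)\ge\tfrac12\operatorname{osc}(B'u_0)\ \text{ for all }B,\qquad\rho(\Delta)\le4/\sqrt\theta,\tag{5}$$
*and every $\epsilon\ge0$, all solutions of (1) have $\mathcal E(\hat B)\ge c\theta$.*

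*Proof.* Let $\hat p_j$ be the empirical label law at $u_j$. Terms with $n_j=0$ are omitted, and sums over $j$ run over $[d]$.

*Step 1: a good event.* Put $X=\sum_{j,k}|n_{jk}-n_j/K|$. We claim that with probability at least $2/3$, all samples at $u_0$ have label 1 and
$$X\ge\frac{N\sqrt\theta}{12},\qquad\sum_jn_j^2\le\frac{4N^2}d,\qquad\sum_jn_j\,\mathrm{KL}(\hat p_j\|U)\le8N\theta.\tag{6}$$

At $u_0$, a label other than 1 has probability $\eta_*\le K/N^4\le N^{-3}$. Such a label therefore occurs with probability at most $N^{-2}$.

Since $d\le N/2$, we have $\mathbb E\sum_jn_j^2\le N^2/(4d)+N/2\le N^2/(2d)$. Bounding KL by the $\chi^2$ divergence gives $\mathbb E[n_j\mathrm{KL}(\hat p_j\|U)]\le K-1$. By Markov's inequality, each of the last two bounds in (6) fails with probability at most $1/8$.

The variable $Y=n_{jk}-n_j/K$ is a sum of $N$ independent centered variables bounded by 1. Its variance is
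$$v=\frac{N(1-1/K)}{2dK}\ge\frac1{4\theta}\ge\frac14.$$
Hence $\mathbb EY^4\le3v^2+v\le7v^2$. Hölder's inequality gives $\mathbb E|Y|\ge v^{3/2}/(\mathbb EY^4)^{1/2}\ge1/(6\sqrt\theta)$, so $\mathbb EX\ge N\sqrt\theta/6$.

Changing one sample changes $X$ by at most 4, so $\operatorname{Var}X\le4N$ by the Efron–Stein inequality. By Chebyshev's inequality, the first bound in (6) fails with probability at most $576/(Kd)$. This proves the claim for large $m_0$.

Work on this event, and suppose that a solution has $\mathcal E:=\mathcal E(\hat B)<c\theta$. Let $q_j$ be its predicted label law at $u_j$, and let $q_*$ be the true law at $u_0$. Then
$$\mathcal E=\frac12\mathrm{KL}(q_*\|q_0)+\frac1{2d}\sum_j\mathrm{KL}(U\|q_j),$$
$$-\nabla\hat L(\hat B)=\frac{n_0}Nu_0(e_1-q_0)'+\sum_j\frac{n_j}Nu_j(\hat p_j-q_j)'.$$

*Step 2: the radius must be large.* Pinsker's inequality gives $\sum_j\|q_j-U\|_1^2\le4d\mathcal E$. By (6) and Cauchy–Schwarz, $\sum_jn_j\|q_j-U\|_1\le4N\sqrt{\mathcal E}$.

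For $t>0$ we have $\rho(\hat B+t\Delta)\le\rho(\hat B)+t\rho(\Delta)$. Optimality in the direction $\Delta$ therefore gives
$$\epsilon\rho(\Delta)\ge-\langle\nabla\hat L(\hat B),\Delta\rangle\ge\frac1{2N}\Big(X-\sum_jn_j\|q_j-U\|_1\Big)\ge\frac{\sqrt\theta}{48},$$
provided $c\le96^{-2}$. By (5),
$$\epsilon\ge\theta/192.\tag{7}$$

*Step 3: the radius must be small.* The function $t\mapsto\hat L(t\hat B)+\epsilon t\rho(\hat B)$ is minimized over $t>0$ at $t=1$. Hence $\epsilon\rho(\hat B)=-\langle\nabla\hat L(\hat B),\hat B\rangle$.

For $j\ge1$, the vectors $\hat B'u_j$ and $\log(Kq_j)$ differ by a multiple of $\mathbf 1$. It follows that
$$(\hat p_j-q_j)'\hat B'u_j=\mathrm{KL}(\hat p_j\|U)-\mathrm{KL}(\hat p_j\|q_j)-\mathrm{KL}(q_j\|U)\le\mathrm{KL}(\hat p_j\|U).$$
Put $T=\operatorname{osc}(\hat B'u_0)$ and $\eta=1-q_{01}$. Then $(e_1-q_0)'\hat B'u_0\le\eta T$. Together with (5) and (6), these facts give
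$$\epsilon T/2\le\eta T+8\theta.\tag{8}$$

KL dominates the squared Hellinger distance, so $(\sqrt\eta-\sqrt{\eta_*})^2\le2\mathcal E$. Hence $\eta\le2N^{-3}+4c\theta\le5c\theta$, once $m_0$ is large in terms of $c$. In particular,
$$T\ge\log\frac{q_{01}}{q_{02}}\ge\log\frac{1-5c}{5c}.$$
By (8), $\epsilon\le(10c+16/T)\theta$. For a sufficiently small absolute $c$, this contradicts (7). ∎

**Lemma 6.2.** *Let $N\ge K$, $\|x_i\|_2\le1$ for $i\in[N]$, and $0<t\le1$. The arrays $\big((w_k-w_1)'x_i\big)_{i,k}$ with $\rho(B)\le1$ have an $\ell_\infty$ $t$-net of log-cardinality at most $C\,m(t)\log(2N/t)$, where*
$$m(t)=\begin{cases}K/t+1/t^2,&\rho=\Psi,\\ K/t^2,&\rho=\rho_2\text{ or }\rho_{\rm op},\\ 1/t^2,&\rho=\rho_F.\end{cases}$$

*Proof.* We use Zhang's bound [14, Theorem 4]. For $n$ vectors $a_i$ in a Euclidean unit ball and $0<t\le b$, the set $\{(w'a_i)_i:\|w\|_2\le b\}$ has an $\ell_\infty$ $t$-net of log-cardinality at most $C(b/t)^2\log(2nb/t)$.

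For $\rho_F$, apply it to the $NK$ matrices $x_i(e_k-e_1)'/\sqrt2$. For $\rho_2$, apply it separately to each $w_k-w_1$. The case of $\rho_{\rm op}$ follows from $\rho_2\le\sqrt2\rho_{\rm op}$.

Now let $\Psi(B)\le1$. Take a feasible $S$ of trace at most 1, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $s_j$. The constraints imply
$$w_k-w_1=\sum_j\sqrt{\lambda_j}\,v_{kj}s_j,\qquad\sum_jv_{kj}^2\le1.$$
Put $\ell=\min\{p,\lceil1/t\rceil\}$ and $A=[\sqrt{\lambda_1}s_1\cdots\sqrt{\lambda_\ell}s_\ell]$. Then $\|A\|_F\le1$, and $\lambda_j\le1/j\le t$ for $j>\ell$.

Round $(v_{kj})_{j\le\ell}$ to a point $\bar v_k$ of a fixed $\sqrt t$-net of the unit ball of $\mathbb R^\ell$, of size at most $(3/\sqrt t)^\ell$. This gives
$$(w_k-w_1)'x_i=\langle A,x_i\bar v_k'\rangle+\xi_k'x_i,\qquad\|\xi_k\|_2\le2\sqrt t.$$
The choice of $\bar v_1,\dots,\bar v_K$ contributes at most $K\ell\log(3/\sqrt t)$ to the log-cardinality. Given this choice, Zhang's bound covers the first term to accuracy $t/2$ at cost $Ct^{-2}\log(2N/t)$. It covers each of the $K$ remainders to the same accuracy at cost $Ct^{-1}\log(2N/t)$. Adding these costs proves the lemma. ∎

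### 6.2 Omitted Proof to Theorem 2.1

Suppose (2) holds for one data set and one $\epsilon$. Replace $B$ by $tB$, divide by $t$, and let $t\to\infty$. By (4),
$$\sup_{\mathbb Q\in\Omega}\mathbb E^{\mathbb Q}[g_B]=P_Ng_B+\epsilon\rho(B).\tag{9}$$
Since $0\le g_{B_\pi}\le\operatorname{osc}(B'x)=g_B+g_{-B}$, we obtain
$$\epsilon\rho(B_\pi)\le2\epsilon\rho(B)+P_N\operatorname{osc}(B'x).\tag{10}$$
If $\rho$ is robust, letting $\epsilon\to\infty$ gives $\kappa(\rho)\le2$.

Conversely, suppose $\kappa(\rho)=1$. Let $\mathcal G$ be the set of matrices $G$ with $\langle G,\cdot\rangle\le\rho$, so that $\rho(B)=\sup_{G\in\mathcal G}\langle G,B\rangle$. By shift invariance, the columns $a_1,\dots,a_K$ of any $G\in\mathcal G$ sum to zero. For every label $y$, therefore,
$$\sum_kg_B(a_k,y)=\sum_k\max_jw_j'a_k=\max_\pi\langle G,B_\pi\rangle\in\big[\langle G,B\rangle,\rho(B)\big].\tag{11}$$

For $0<\eta\le1/K$, define $\mathbb Q_{G,\eta}$ as follows. Draw a sample from the empirical distribution. For each $k$, with probability $\eta$, add $\epsilon a_k/\eta$ to its feature vector. With the remaining probability $1-K\eta$, leave it unchanged.

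By convexity and (4), the quantity $\eta[h_B(x+\epsilon a_k/\eta,y)-h_B(x,y)]$ increases to $\epsilon g_B(a_k,y)$ as $\eta\downarrow0$. By (11), the set of all $\mathbb Q_{G,\eta}$ satisfies (2).

It remains to bound the distortion. If $\tilde\rho\le\rho\le D\tilde\rho$ with $\tilde\rho$ robust, then $\rho(B_\pi)\le2D\rho(B)$, so $D(\rho)\ge\kappa(\rho)/2$. In the other direction, $\bar\rho(B)=\max_\pi\rho(B_\pi)$ has $\kappa(\bar\rho)=1$ and is robust. When $\kappa(\rho)$ is finite, $\bar\rho/\kappa(\rho)\le\rho\le\bar\rho$. ∎

### 6.3 Omitted Proof to Theorem 3.1

We begin with an observation. Suppose a seminorm $\nu$ has maximum 1 on the Euclidean unit sphere, attained at $u_0$. A supporting functional of $\nu$ at $u_0$ has Euclidean norm at most 1 and value 1 at $u_0$, so it is $u_0$ itself. Thus $\nu(v)\ge|u_0'v|$ for all $v$, and
$$\max_{j,k}\nu(w_j-w_k)\ge\operatorname{osc}(B'u_0).\tag{12}$$
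In each application of Lemma 6.1, we choose $u_0$ in this way and extend it to an orthonormal family. This is possible because $d\le\sqrt N<p$.

*(a)* Apply (9) to $\tilde\rho$, with $\epsilon=1$ and a data set whose features are zero. It gives $\tilde\rho(B)=\sup_{\mathbb Q\in\Omega}\mathbb E^{\mathbb Q}[g_B]$. Define $\nu(u)=\sup_{\mathbb Q\in\Omega}\mathbb E^{\mathbb Q}|u'x|$. By (4),
$$\nu(w_j-w_k)\le2\tilde\rho(B),\qquad\tilde\rho(uz')\le\nu(u)\quad\text{for }z\in\{0,1\}^K.\tag{13}$$
In particular, $\nu$ is a finite seminorm.

If $\nu=0$, then $\rho=0$, and (1) is the case $\epsilon=0$ of any nonzero robust penalty. We may therefore assume $\nu\ne0$. Rescale $\rho$, $\tilde\rho$ and $\nu$ by a common factor so that $\nu$ has maximum 1 on the sphere. This preserves (13) and only reparametrizes $\epsilon$.

By (12) and (13), the first condition in (5) holds, and $\rho(\Delta)\le Dd$. Take $d=\lfloor(N/(KD^2))^{1/3}\rfloor\ge1$. Then
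$$(Dd)^2\theta\le1,\qquad Kd\ge\tfrac12N_0^{1/3},\qquad\theta\ge\tfrac12\big(K/(DN)\big)^{2/3}.$$
For large $N_0$, Lemma 6.1 gives the claim.

*(b)* Normalize $\nu$ in the same way. The first condition in (5) follows from (12). Any two columns of $\Delta$ are at Euclidean distance at most $\sqrt d$, so $\rho_\nu(\Delta)\le\sqrt d$. Take $d=\lfloor\sqrt{N/K}\rfloor$. Then $d\theta\le1$, $Kd\ge\frac12\sqrt{N_0}$ and $\theta\ge\frac12\sqrt{K/N}$, so Lemma 6.1 applies.

*(c)* Put $d=\lfloor\sqrt N\rfloor$ and $\tau^2=d/(100N)$. Let $x$ be uniform on the points $(u_0+u_j)/\sqrt2$, $j\in[d]$. For $\sigma\in\{\pm1\}^d$, let the only nonzero column of $B_*$ be
$$w_1=\sqrt2\Big(\log(K-1)\,u_0+\tau\sum_j\sigma_ju_j\Big).$$
Its norm is at most $4\log N$. At the $j$-th point, class 1 has probability $1/(1+e^{-\tau\sigma_j})$.

The Varshamov–Gilbert lemma provides at least $2^{d/8}$ sign vectors at pairwise Hamming distance at least $d/8$. Their vectors of class-1 probabilities are at root-mean-square distance at least $\tanh(\tau/2)/\sqrt8$. Their sample laws have pairwise KL divergence at most $N\tau\tanh(\tau/2)\le d/200$.

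For large $N_0$, Fano's inequality gives one of these vectors under which the estimator misses by at least half this distance, with probability at least $1/2$. On that event, Pinsker's inequality gives $\mathcal E(\hat B)\ge\tanh^2(\tau/2)/16\ge c/\sqrt N$. ∎

### 6.4 Omitted Proof to Theorem 3.2

We combine Lemma 6.2 with the offset symmetrization of [15]. By (3) and $\rho_2/\sqrt2\le\rho_{\rm op}\le\rho_F$, all four penalties satisfy $\rho(B_*)\le2\Lambda$ and $\operatorname{osc}(B'x)\le2\rho(B)$.

Let $\mathcal B=\{B:\rho(B)\le3\Lambda\}$ and $f_B=h_B-h_{B_*}$. By (4), $|f_B|\le10\Lambda$ on $\mathcal B$. We will bound
$$Z=\sup_{B\in\mathcal B}(Pf_B-2P_Nf_B).$$

*Step 1: symmetrization.* Assumption B gives $Pe^{-f_B}=1$. The inequality $e^{-t}-1+t\ge t^2/(2+|t|)$ then yields $Pf_B^2\le VPf_B$, with $V=12\Lambda$.

The function $\phi(t)=2t-t^2/(2V)$ vanishes at 0 and is 3-Lipschitz on $[-V,V]$. Put $a=1/(18V)$. For $f=f_B$,
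$$\begin{aligned}Pf-2P_Nf&\le(P-P_N)\phi(f)-\frac1{2V}(P+P_N)f^2\\&\le(P-P_N)\phi(f)-a(P+P_N)\phi(f)^2.\end{aligned}$$
Let $\mathcal T\subset\mathbb R^N$ consist of the vectors $(\phi(f_B(x_i,y_i)))_i$ with $B\in\mathcal B$. For independent uniform signs $\sigma_i$, put
$$\Gamma=\sup_{z\in\mathcal T}\sum_i(\sigma_iz_i-az_i^2).$$
Replace $P$ by an independent sample using Jensen's inequality. Exchange paired samples according to the signs, and separate the two samples by Cauchy–Schwarz. The result is
$$\mathbb Ee^{aNZ/4}\le\mathbb Ee^{a\Gamma/2}.\tag{14}$$

*Step 2: chaining.* Fix the sample. By Lemma 6.2 and (4), for $1/N\le t\le1$ the set $\mathcal T$ has an $\ell_\infty$ $\Lambda t$-net of log-cardinality at most $H(t)=Cm(t)\log N$.

Let $\mathcal V$ be this net at a scale $t=\delta$, and let $v(z)\in\mathcal V$ approximate $z$. Since $z_i^2\ge v_i(z)^2/2-\Lambda^2\delta^2$, we have $\Gamma\le\Gamma_0+\Gamma_1+aN\Lambda^2\delta^2$, where
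$$\Gamma_0=\max_{v\in\mathcal V}\sum_i\Big(\sigma_iv_i-\frac a2v_i^2\Big),\qquad\Gamma_1=\sup_{z\in\mathcal T}\sum_i\sigma_i\big(z_i-v_i(z)\big).$$
The bound $\cosh t\le e^{t^2/2}$ gives $\mathbb E_\sigma e^{a\Gamma_0}\le e^{H(\delta)}$. Bounded differences and Dudley's truncated entropy bound give, respectively,
$$\log\mathbb E_\sigma e^{a\Gamma_1}\le a\mathbb E_\sigma\Gamma_1+\tfrac12a^2N\Lambda^2\delta^2,\qquad\mathbb E_\sigma\Gamma_1\le C\Lambda\Big(1+\sqrt N\int_{1/N}^\delta\sqrt{H(t)}\,dt\Big).$$
As $a\Lambda=1/216$, Cauchy–Schwarz and (14) imply
$$\log\mathbb Ee^{aNZ/4}\le C\Big(1+H(\delta)+N\delta^2+\sqrt N\int_{1/N}^\delta\sqrt{H(t)}\,dt\Big).\tag{15}$$

In the three cases of the theorem, take $\delta=\max\{(K/N)^{1/3},N^{-1/4}\}$, $\delta=(K/N)^{1/4}$ and $\delta=N^{-1/4}$, respectively. In each case $\delta^2\le R_N$ and $m(\delta)\le2N\delta^2$. Since $t^2m(t)$ is nondecreasing, $\sqrt{m(t)}\le\sqrt{2N}\,\delta^2/t$ for $t\le\delta$.

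The right side of (15) is therefore at most $CNR_N\log^{3/2}N$. If the constant in $\epsilon$ is large enough, Markov's inequality gives $Z\le\Lambda\epsilon$ with probability at least $1-\alpha$.

*Step 3: the solution.* On this event, any $B\in\mathcal B$ whose objective in (1) is at most that of $B_*$ satisfies
$$0\le\mathcal E(B)\le2\epsilon\big(\rho(B_*)-\rho(B)\big)+\Lambda\epsilon\le\epsilon\big(5\Lambda-2\rho(B)\big).\tag{16}$$
In particular, $\rho(B)<3\Lambda$. If a solution $\hat B$ lay outside $\mathcal B$, convexity would give such a $B$ with $\rho(B)=3\Lambda$ on the segment from $B_*$ to $\hat B$. Hence $\hat B\in\mathcal B$, and (16) proves the theorem. ∎

### 6.5 Omitted Proof to Theorem 4.1

*(a)* We have
$$\rho_{s,W}(uz')=\|W^{-1/2}u\|_s\min_t\|z-t\mathbf 1\|_r.$$
Indeed, shifting by multiples of $u$ gives one inequality. For the other, use $\|A\|_s=\|A'\|_r$ and apply the transpose to a norming vector of $W^{-1/2}u$.

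Let $z$ indicate $\lfloor K/2\rfloor$ classes, so that $uz'=(ue_1')_\pi$ for some $\pi$. Pairing each one in $z$ with a zero gives $\|z-t\mathbf 1\|_r\ge\frac12(K-1)^{1/r}$ for all $t$. Thus $\kappa(\rho_{s,W})\ge\frac12(K-1)^{1/r}$.

Conversely, $\|A_\pi'x\|_r\le K^{1/r}\|A'x\|_r$ for all $A$ and $x$, so $\kappa(\rho_{s,W})\le K^{1/r}$. Theorem 2.1 gives the claim. The same example, together with $\|A_\pi\|_F\le\sqrt K\|A\|_F$, gives $\frac14\sqrt{K-1}\le D(\rho_F)\le\sqrt K$.

*(b)* Choose $u\ne0$ orthogonal to all $x_i$. For the matrices in (a), inequality (10) gives $\frac12(K-1)^{1/r}\le2$, a contradiction.

*(c)* Normalize so that $\|W^{-1/2}\|_2=1$, and put $\nu(u)=\|W^{-1/2}u\|_2$. Since $\nu(w_j-w_k)\le\sqrt2\rho_{2,W}(B)$, inequality (12) gives the first condition in (5).

Take $d=\lfloor\sqrt{N/K}\rfloor\ge K\log K$. Let $\bar z_j$ be the projection of $z_j$ onto $\mathbf 1^\perp$, so that $\|\bar z_j\|_2^2\le K/4$. Given $n_1,\dots,n_d$, these vectors are independent, and each has exchangeable coordinates. The conditional mean of $\bar z_j\bar z_j'$ is therefore a multiple of the projection onto $\mathbf 1^\perp$, with eigenvalue at most $K/(4(K-1))\le1/2$.

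We use the matrix Chernoff bound [16, Theorem 5.1.1]. For independent $K\times K$ matrices $0\preceq Y_j\preceq LI$,
$$\mathbb E\Big\|\sum_jY_j\Big\|_2\le(e-1)\Big\|\sum_j\mathbb EY_j\Big\|_2+L\log K.$$
It yields $\mathbb E\rho_{2,W}(\Delta)^2\le\mathbb E\|\sum_j\bar z_j\bar z_j'\|_2\le2d$. With probability at least $7/8$, therefore, $\rho_{2,W}(\Delta)\le4\sqrt d\le4/\sqrt\theta$.

This event and that of Lemma 6.1 hold together with probability greater than $1/2$. Since $\theta\ge\frac12\sqrt{K/N}$, the claim follows. ∎
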